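\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\kk}{\mathfrak k}
\newcommand{\bs}{{\boldsymbol\sigma}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the Cost of Invariance and Selectivity for Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much computation is needed for a data representation that is invariant to a compact group and also selective, so that different orbits receive different values. We show that a continuous representation of this kind can be computed in quasi-polynomial time for every compact linear group whose simple factors have bounded dimension, whatever the number of factors. For an arbitrary finite linear group $G$, it is a bi-Lipschitz rectifier network, and it can be learned from $O(\log|G|)$ observed transformations. In contrast, networks with covariant layers can need exponential size at every depth, even for Abelian groups.
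\end{abstract}

\section{Introduction}

A representation that removes known symmetries from the data, and removes nothing else, can reduce the number of labels needed for learning. Anselmi, Rosasco and Poggio \cite{ARP} called these two requirements invariance and selectivity. They obtained both by pooling the responses to all transformations of a family of templates, and proposed that the transformed templates be learned as unlabeled ``movies''. This is practical when the group is small. Once the parts of an object can move independently or be relabeled, the movies become exponentially long. Among the questions left open in \cite{ARP} are the effect of sampling the group, the preservation of distances, and the role of the number of layers. Behind them lies the question we study: can invariance and selectivity be obtained without going through the group?

Much is now known about existence. Every orbit space has a bi-Lipschitz Euclidean embedding \cite{Zol,BDMQV}, and $2d+1$ features suffice for selectivity in dimension $d$ \cite{DG}. Max filters provide such features for all compact groups \cite{CIMP}, and are bi-Lipschitz for finite groups \cite{BT}, but each of them requires an optimization over the group. Dym and Gortler \cite{DG} set the goal of efficient computation and reached it for several classical actions. Polynomial bounds are also known for deciding equality of torus orbits \cite{BDMWW}, and for discontinuous separating functions when the group is fixed \cite{Kad}. For permutation groups acting on strings, Babai's canonical forms take quasi-polynomial time \cite{Bab16,Bab19}. On real data, however, canonical forms cannot in general be continuous \cite{DLS}.

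Our main result gives a continuous, invariant and selective representation of quasi-polynomial cost for every linear action of a compact group whose simple factors have bounded dimension. This class contains all finite groups, all compact Abelian groups (the setting of the selectivity theorems in \cite{ARP}), and groups of independent local rotations combined with relabelings. We know of no earlier subexponential bound in this generality, even for arbitrary finite linear groups. Babai's theorem is used as a black box, and the work lies in reducing general compact groups to it. One step may be of separate interest: every finite linear group has templates whose movies, up to phase, have only $d^{O(\log d)}$ frames. For finite groups we also show how to learn the representation. Finally, we determine how the size of a covariant hierarchy of the kind proposed in \cite{ARP} depends on its depth in a basic example, and we show that in general no depth makes it efficient.

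Section~\ref{sec:cost} fixes the notion of cost and states the main theorem. Section~\ref{sec:temp} introduces the templates. Finite groups are treated in Section~\ref{sec:fin}, compact groups in Section~\ref{sec:comp}, and covariant hierarchies in Section~\ref{sec:cov}. Section~\ref{sec:end} lists what remains open. Three algebraic proofs are in the appendices.

\section{Invariance, Selectivity and Cost}\label{sec:cost}

The data space is $\R^d$, and $G\subset O(d)$ is a compact group with identity component $G^0$. We write $x\sim x'$ if $x'\in Gx$, and $d_G(x,x')=\min_g\|x-gx'\|$.

\begin{definition}[Invariant and Selective Representation]
A map $\mu:\R^d\to\R^k$ is invariant and selective if $\mu(x)=\mu(x')\Leftrightarrow x\sim x'$. It is bi-Lipschitz if $\|\mu(x)-\mu(x')\|$ lies between two positive multiples of $d_G(x,x')$.
\end{definition}

\begin{definition}[Networks and Programs]
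A rectifier network of size $s$ is a sequence of $s$ units, each applying $a\mapsto a_+=\max(a,0)$ to an affine combination of the inputs and the earlier units. Its outputs are affine combinations of inputs and units.

A program may use real constants, arithmetic operations, comparisons and branching. It may also pass between Cartesian and polar coordinates, with angles in $[0,2\pi)$, and extract the real roots of polynomials of bounded degree. Its cost is its length, constants included, plus its worst-case running time.
\end{definition}

The network or program may depend on $G$, as stored templates do. We measure $G$ by two numbers.

\begin{definition}[Parameters of a Group]
Let $r(G)$ be the largest dimension of a simple ideal of the Lie algebra of $G$, with $r(G)=0$ if $G^0$ is Abelian. Let $T$ be the identity component of the center of $G^0$. Let $b(G)$ be the least integer $b\ge1$ such that $|G/G^0|\le 2^b$ and $T$ is the image of a torus $(\R/\Z)^j$ whose weights on $\C^d$ have entries of absolute value at most $2^b$.
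\end{definition}

\begin{example}
A finite group has $r=0$ and $b\le 1+\log_2|G|$. For a torus, $r=0$ and $b$ is at most the bit length of the frequencies. Every linear action of $SO(3)^n\rtimes P$, with $P\subset S_n$, has $r\le3$ and $b=O(n\log 2n)$.
\end{example}

We write $Q(d)$ for any quantity bounded by $\exp(C(\log 2d)^C)$ with $C$ absolute, and $Q_r(d)$ if $C$ may depend on $r$. Bounds of this form are closed under products, composition, and raising to the power $\log d$.

\begin{theorem}\label{main}
Fix $r$. Every compact group $G\subset O(d)$ with $r(G)\le r$ has a continuous, invariant and selective representation computed by a program of cost $Q_r(d)\,b(G)^{O(1)}$. The degrees of the root extractions are bounded in terms of $r$.
\end{theorem}

\begin{remark}[Two Barriers]
For $S_n$ acting on symmetric matrices, a selective invariant representation decides graph isomorphism, for which no polynomial bound is known. For $O(n)^3$ acting on three-way tensors, where $r$ is unbounded, it decides orthogonal tensor isomorphism \cite{CGQTZ}, for which we know of no quasi-polynomial bound.
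\end{remark}

The proof has three steps.
\begin{enumerate}
\item Templates with short orbits make an action monomial when $G^0$ is Abelian.
\item Monomial actions reduce, continuously, to canonical forms of strings.
\item Local gauges replace $G$ by a group with smaller simple factors.
\end{enumerate}

\section{From Large Groups to Few Templates}\label{sec:temp}

The orbit of a generic template is as large as the group. Special templates do much better.

\begin{theorem}\label{short}
Every finite irreducible group $G\subset U(d)$ has an orbit of at most $N_0(d)=\exp(C\log^2d)$ complex lines, where $C$ is absolute. If $G$ is solvable, one can take $N_0(d)=d^7$.
\end{theorem}

The proof, in Appendix~\ref{app:short}, uses the classification of finite simple groups.

\begin{definition}[Template System]
A template system for $G\subset U(d)$ is a family $t_1,\dots,t_N\in\C^d$, spanning distinct lines, such that $\sum_i t_it_i^*=\mathrm{Id}$ and $G$ permutes the $t_i$ up to factors of modulus one.
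\end{definition}

The map $x\mapsto(\scal{x}{t_i})_i$ is then an equivariant linear isometry into $\C^N$, where $G$ acts by monomial matrices, that is, by permutations and phases. If $F\subset G$ is finite, we may choose the templates in each $F$-orbit of lines to be $F$-translates of one vector. The phases of $F$ are then $m$-th roots of unity for any multiple $m$ of $|F|$, and $F$ acts through the wreath product $\Z_m\wr S_N$.

Any finite invariant set of lines that spans $\C^d$ gives a template system of the same size. Indeed, take unit vectors $t_i$ on the lines and apply $(\sum_i t_it_i^*)^{-1/2}$, which commutes with $G$.

We also recall a standard fact. If $G^0=T$ is Abelian and $k=|G/T|$, then
\begin{equation}\label{TF}
G=TF\quad\text{for a finite subgroup $F$ with }|F|\le k^{d+1}.
\end{equation}
This holds because the class of the extension in $H^2(G/T,T)$ is killed by $k$, and so comes from the $k$-torsion of $T$.

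\begin{corollary}\label{system}
Every compact $G\subset U(d)$ with $G^0$ Abelian has a template system of size at most $d^2N_0(d)$.
\end{corollary}

\begin{proof}
In each irreducible summand choose a weight space of $T$. Its stabilizer $F'$ in $F$ has index at most $d$. Apply Theorem~\ref{short} to an irreducible $F'$-submodule of the weight space. The resulting line is $T$-invariant, and its $G$-orbit has at most $dN_0(d)$ lines, which span the summand.
\end{proof}

\section{Representations for Finite Groups}\label{sec:fin}

We start from a discrete problem. A \emph{pattern} is a pair $\xi=(c,a)$, where $c\in\{0,\dots,n\}^n$ is a coloring and $a\in\Z_m^S$ is a labeling of its support $S=\{i:c_i>0\}$. The group $\Z_m\wr S_n$ acts on patterns by permuting the positions and shifting the labels.

\begin{proposition}\label{code}
Given a list of generators of $H\subset\Z_m\wr S_n$, of bit length $\ell$, and a pattern $\xi$, one can compute in time $Q(n)\ell^{O(1)}$ a bit string $\kappa(\xi)$, of fixed length, such that $\kappa(\xi)=\kappa(\xi')$ if and only if $\xi'\in H\xi$. The time is polynomial if $H$ is solvable.
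\end{proposition}

Here $\ell\ge n\log_2m$, and the point is that the time depends on $\log m$ rather than on $m$. The proof is in Appendix~\ref{app:code}.

\subsection{Continuity via Sorted Gaps}

As with the weighted frames of \cite{DLS}, we multiply each discrete quantity by a weight that vanishes where the quantity jumps.

For $y\in[0,\infty)^n$, let $s_1\le\dots\le s_n$ be its sorted entries, put $s_0=0$, and let $\lambda_k=s_k-s_{k-1}$. Sort these gaps as $\gamma_1\ge\dots\ge\gamma_n$ and put $\gamma_{n+1}=0$. For $1\le j\le n$ define a weight and a coloring by
\[
w_j=\gamma_j-\gamma_{j+1},\qquad c^j_i=\sum_kB_{jik},\qquad B_{jik}=\mathbf 1[\lambda_k>\gamma_{j+1}\text{ and }s_k\le y_i].
\]
When $w_j>0$, the coloring $c^j$ records the clusters obtained by cutting at the $j$ widest gaps, and the cluster of $s_0$ has color $0$. A gap larger than $\gamma_{j+1}$ is at least $\gamma_j$, and no $y_i$ lies strictly inside a gap. Therefore
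\begin{equation}\label{bits}
w_jB_{jik}=\min\{w_j,\ (\lambda_k-\gamma_{j+1})_+,\ (y_i-s_{k-1})_+\}.
\end{equation}
In particular $c^j$ is locally constant on $\{w_j>0\}$.

\begin{proposition}\label{mono}
Let $m\ge4$ be even. From generators of $H\subset\Z_m\wr S_N$, of bit length $\ell$, one can construct in time $Q(N)\ell^{O(1)}$ a rectifier network $\mu_H$ on $\C^N$, without constant terms, such that
\[
\frac{d_H(z,z')}{44\,mN^{5/2}}\le\|\mu_H(z)-\mu_H(z')\|_\infty\le4\,d_H(z,z').
\]
The time, and hence the size, is polynomial if $H$ is solvable.
\end{proposition}

\begin{proof}
\emph{Sectors.} The rays of angle $2\pi a/m$ form $m/2$ lines, which cut $\C$ into sectors indexed by $\Z_m$. Let $y(\zeta)$ be the distance from $\zeta$ to the union of these lines. If $y(\zeta)>0$, let $a(\zeta)$ be the sector of $\zeta$, and let $\psi(\zeta)$ be the vector of length $y(\zeta)$ along its bisector. Otherwise let $\psi(\zeta)=0$. With $\omega=e^{i\pi/m}$,
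\begin{equation}\label{rec}
\zeta\sin(\pi/m)=\psi(\zeta)+\omega^{-1}\psi(\omega\zeta).
\end{equation}
This is a direct computation for $0\le\arg\zeta\le\pi/m$, and both sides commute with multiplication by $\omega$.

We locate the sector by repeated folding, as in \cite{BN}. Fold along the real axis, and then repeatedly fold the wedge of the first $k$ sectors onto that of the first $\lceil k/2\rceil$. A fold has the form $\zeta\mapsto\zeta-2\scal{\zeta}{\nu}_+\nu$, with $\nu$ a unit normal to one of the lines and the real inner product. It preserves $y$. After $O(\log m)$ folds we are in the first sector, where $y$ is the minimum of two linear forms. Since $|\scal{\zeta}{\nu}|\ge y$ at each fold, $\min\{y,\scal{\zeta}{\nu}_+\}=y\beta$, where the bit $\beta$ says whether the fold moved the point. If $y>0$, the index $a(\zeta)$ is computed from these bits in polynomial time, by undoing the reflections.

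\emph{The network.} Apply this to the $n=2N$ numbers $(\zeta_i)=(z,\omega z)$, on which $H$ acts as a subgroup of $\Z_m\wr S_n$. Form $s$, $w_j$ and $c^j$ from $y_i=y(\zeta_i)$. If $w_j>0$, let $\xi_j$ be the pattern with coloring $c^j$ and labels $a(\zeta_i)$. Put
\[
\mu_H(z)=\big(s,\ w_1\kappa(\xi_1),\dots,w_n\kappa(\xi_n)\big),
\]
where a block with $w_j=0$ is zero. Since $\xi_j(hz)=h\xi_j(z)$, this map is invariant.

Minima, maxima and sorting are computed by small rectifier networks, so \eqref{bits} provides the signals $w_jB_{jik}$. If $c^j_i>0$ then $y_i\ge w_j$. Hence, for each fold bit $\beta$ of $\zeta_i$,
\[
\min\{y_i\beta,\ \max_k w_jB_{jik}\}=w_j\beta\,\mathbf 1[c_i^j>0].
\]
We thus have $w_j$ times each bit of a description of $\xi_j$. Convert the algorithm of Proposition~\ref{code} into a Boolean circuit and run it on signals in $\{0,w_j\}$, with $\min$ for conjunction and $u\mapsto w_j-u$ for negation. The result is $w_j\kappa(\xi_j)$, and it is zero when $w_j=0$.

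\emph{Upper bound.} Each $s_k$ is $1$-Lipschitz and each $w_j$ is $4$-Lipschitz. A coordinate of $w_j\kappa(\xi_j)$ is continuous, piecewise linear, and everywhere equal to $0$ or $w_j$, so it is $4$-Lipschitz too.

\emph{Lower bound.} Let $\epsilon=\|\mu_H(z)-\mu_H(z')\|_\infty$, and mark the quantities of $z'$ by primes. Then $|s_k-s_k'|\le\epsilon$ and $|w_j-w_j'|\le4\epsilon$. Let $j$ be the largest index with $w_j>5\epsilon$. Then $w_j'>\epsilon$, so $\kappa(\xi_j)=\kappa(\xi_j')$, and after moving $z'$ by $H$ we have $\xi_j=\xi'_j$. If there is no such index, put $j=0$ and give all positions color $0$. In both cases $\gamma_{j+1}\le5n\epsilon$, so each cluster of $z$ has diameter at most $5n^2\epsilon$.

Each color occupies the same interval of ranks for $z$ and $z'$. Hence $|y_i-y_i'|\le(5n^2+1)\epsilon$ for all $i$. At a position of positive color the sectors agree, and at a position of color $0$ we have $y_i\le5n^2\epsilon$. So $|\psi(\zeta_i)-\psi(\zeta'_i)|\le11n^2\epsilon$ for all $i$. By \eqref{rec} and $\sin(\pi/m)\ge2/m$, we get $|z_i-z_i'|\le11mn^2\epsilon$ for $i\le N$.
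\end{proof}

\begin{theorem}\label{finite}
Every finite $G\subset O(d)$ has an invariant, selective and bi-Lipschitz representation $\R^d\to\R^{2d}$ computed by a rectifier network of size $Q(d)(\log2|G|)^{O(1)}$. For solvable $G$ the size is polynomial in $d$ and $\log|G|$. Every invariant and selective rectifier network has size at least $\log_2|G|$.
\end{theorem}

\begin{proof}
Compose the embedding given by Corollary~\ref{system} with the network of Proposition~\ref{mono}, for $m=4|G|$. The resulting map $\mu$ has finitely many linear pieces. So the differences $\mu(x)-\mu(x')$ lie in finitely many subspaces of dimension at most $2d$. A generic linear map to $\R^{2d}$ is injective on each of them, and so preserves the bi-Lipschitz property.

For the last claim, a network of size $s$ has at most $2^s$ different derivatives on its linear regions. At a generic point $x$ the stabilizer is trivial, so selectivity makes the derivative $L$ injective. By invariance the derivative at $gx$ is $Lg^{-1}$, and these $|G|$ matrices are distinct.
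\end{proof}

\subsection{Learning from Short Movies}

Suppose now that $G$ is unknown. We observe $d$ linearly independent templates undergoing the same $k$ independent, uniformly random transformations. Equivalently, we observe random matrices $g_1,\dots,g_k\in G$. The learner may use random bits, and we count the diagonalization of a normal matrix as one operation.

\begin{theorem}\label{learn}
There is an algorithm with the following property. If $G\subset O(d)$ is finite and $k\ge2\log_2|G|+\log_2(8/\delta)$, then with probability at least $1-\delta$ it constructs from $g_1,\dots,g_k$, in $Q(d)k^{O(1)}$ operations, a rectifier network that is exactly invariant, selective and bi-Lipschitz for $G$.
\end{theorem}

\begin{proof}
Following \cite{ER}, let $\pi$ be the law of $g_1^{e_1}\cdots g_k^{e_k}$ for uniform $e\in\{0,1\}^k$. Two different words agree with probability $1/|G|$ over the sample, so $\mathbb E\sum_g(\pi(g)-1/|G|)^2\le2^{-k}$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\pi(g)\ge1/(2|G|)$ for all $g$. Assume this. In particular the $g_i$ generate $G$.

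In each irreducible summand of $\C^d$ fix a line as in Theorem~\ref{short}. Let $H$ be its stabilizer, $\chi$ the character by which $H$ acts on it, and $V_\chi=\{v\in\C^d:hv=\chi(h)v\ \forall h\in H\}$. Every line in $V_\chi$ has an orbit of size at most $N_0(d)$. Let $l=\lceil\log_22d\rceil$ and take $h_1,\dots,h_l$ uniform in $H$. On $V_\chi^\perp$ the unitaries $U_i=\overline{\chi(h_i)}h_i$ are independent with mean zero, so
\[
\mathbb E\,\Big\|\prod_{i}\frac{1+U_i}{2}\Big\|_{HS}^2=2^{-l}\dim V_\chi^\perp\le\frac12 .
\]
If the $U_i$ have a common fixed vector, this norm is at least $1$. So for at least half of the tuples in $H^l$, the space $V_\chi$ is a joint eigenspace of $h_1,\dots,h_l$.

The algorithm draws $l$ elements from $\pi$ and computes a basis of each of their joint eigenspaces. It enumerates the orbit of the line of each basis vector, giving up if the orbit exceeds $N_0(d)$. It keeps an orbit if this enlarges the span of the orbits already kept. One trial finds a given $V_\chi$ with probability at least $\frac12(2N_0(d))^{-l}$. After $2(2N_0(d))^l(k+d)$ trials, the orbits kept span $\C^d$, except with probability at most $de^{-k-d}\le\delta/2$.

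We obtain a template system of size at most $dN_0(d)$, whose vectors in each orbit are translates of one vector. The phases of the $g_i$ are $|G|$-th roots of unity. Their angles are found by continued fractions, with integer parts computed by binary search. Proposition~\ref{mono} now gives the network.
\end{proof}

\section{Representations for Compact Groups}\label{sec:comp}

\subsection{Abelian Identity Component}

\begin{proposition}\label{toral}
Theorem~\ref{main} holds for $r=0$.
\end{proposition}

\begin{proof}
By Corollary~\ref{system} and \eqref{TF}, we may assume that $G=TH$ acts on $\C^N$, with $N=Q(d)$ and $H\subset\Z_m\wr S_N$. Here $4$ divides $m$, and $\log m=O(db)$ with $b=b(G)$. Also $T=e^{2\pi i\mathfrak t}$ is diagonal, where $\mathfrak t\subset\R^N$ is spanned by integer vectors with entries at most $2^b$ in absolute value.

Given $z$, form $s$, $w_j$ and $c^j$ from $y_i=|z_i|$. For each $j$ with $w_j>0$ do the following. As in the first stage of Appendix~\ref{app:code}, find $h\in H$ such that $c=hc^j$ depends only on the orbit of $c^j$, and find generators of the stabilizer $H_c$ that depend only on $c$. Let $S$ be the support of $c$. The coordinates of $hz$ in $S$ are nonzero. Write their phases as $e^{2\pi i\theta}$, with $\theta\in\R^S$.

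Let $\Pi$ be the orthogonal projection of $\R^S$ whose kernel is the restriction $\mathfrak t_S$ of $\mathfrak t$ to $S$. It is rational, with a common denominator $D$ of polynomial bit length. It commutes with the permutations of $S$ induced by $H_c$, because $H$ normalizes $T$. The elements of $H_c$ act on $\theta$ by maps $\theta\mapsto p\theta+\beta$, where $\beta\in m^{-1}\Z^S$ is defined modulo $\Z^S$. For all these $(p,\beta)$ consider the maps $u\mapsto e^{2\pi i\Pi\beta}pu$ of $\C^S$. They form a group $H'\subset\Z_{mD}\wr\mathrm{Sym}(S)$, generated by the maps that come from the generators of $H_c$ and from the basis of $\Z^S$. Output
\[
s\quad\text{and the blocks}\quad w_j\cdot\big(c,\ \mu_{H'}(u)\big),\qquad u=e^{2\pi i\Pi\theta}.
\]
The blocks are padded to a fixed length and are zero when $w_j=0$. The program constructs $\mu_{H'}$ by Proposition~\ref{mono}, within the stated cost.

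Changing $h$, the lift $\theta$, or the point $z$ within its orbit replaces $\theta$ by $p\theta+\beta+\tau$ with $\tau\in\mathfrak t_S$. This moves $u$ within its $H'$-orbit, so the output is well defined and invariant. Where $w_j>0$, we can locally keep $h$ fixed and choose $\theta$ continuously. The factor multiplying $w_j$ is bounded. So the output is continuous.

Suppose $z$ and $z'$ have the same output. If $s=0$, both are zero. Otherwise take the last $j$ with $w_j>0$. Then $\gamma_{j+1}=0$, so $c$ and $s$ determine the moduli of the coordinates of $hz$ and $h'z'$. These moduli agree, vanish off $S$, and are preserved by $H_c$. The vectors $u,u'$ differ from the phase vectors by elements of $T$, and lie in the same $H'$-orbit. Since $\Pi\beta-\beta\in\mathfrak t_S$, each element of $H'$ is the restriction of an element of $TH_c$. Hence $z\sim z'$.
\end{proof}

\subsection{Local Gauges}

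Now let $r=r(G)>0$. Write the simply connected cover of $[G^0,G^0]$ as $K=K_1\times\dots\times K_n$, with simple Lie algebras $\kk_v$ and $n\le d$. We call the indices $v$ \emph{sites}, and call $v$ a \emph{top} site if $\dim\kk_v=r$. There may be many sites, so we cannot afford to integrate over $K$. We can integrate over a few sites at a time, by the following lemma, which is proved in Appendix~\ref{app:mom}.

\begin{lemma}\label{cov}
Let $L$ be a compact, connected, simply connected group of dimension $s$. Let $W,W_0$ be orthogonal representations of $L$ of dimension at most $D$. There is a family of equivariant polynomial maps $W\to W_0$, of total cost $(sD)^{O(s^2)}$, such that whenever the stabilizer of $y\in W$ fixes a nonzero vector of $W_0$, some map in the family is nonzero at $y$.
\end{lemma}

Fix a pinning of each $K_v$. Every isomorphism $K_u\to K_v$ is uniquely an inner automorphism composed with a pinned isomorphism, and there are at most six pinned ones. Let $R$ be the group of elements of $G$ that permute the factors by pinned isomorphisms. Then $K\rtimes R$ maps onto $G$, and $R\cap G^0$ is the center of $G^0$. In particular $R^0=T$. The subgroup of $R$ that centralizes $j$ given factors has index at most $(6n)^j$.

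\begin{lemma}\label{blocks}
There is an $R$-invariant family of $Q(d)$ irreducible $K$-submodules $V_i$ that span $\C^d$. The set $e_i$ of sites acting nontrivially on $V_i$ has size at most $\log_2d$.
\end{lemma}

\begin{proof}
An irreducible $K$-module is a tensor product over the sites, which gives the second claim. Write an isotypic component as $U\otimes M$ with $U$ irreducible. The subgroup of $R$ centralizing the sites that act on $U$ has index $Q(d)$, and it acts on $M$. Take a template system $(t)$ for this action, by Corollary~\ref{system}, and take all $R$-translates of the submodules $U\otimes\C t$.
\end{proof}

We call the $V_i$ \emph{blocks}, and write $x_i$ for the orthogonal projection of $x$ on $V_i$. We would like to use $x$ to break the symmetry at each top site. This is impossible if $x$ is fixed by a diagonal subgroup joining several sites, and in that case we align the sites with one another.

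\begin{definition}[Gauge]
A gauge $\sigma$ at a top site $v$ consists of a proper closed subgroup $M_\sigma\subset K_v$, a homomorphism $\pi_\sigma:K\to K_v$, a continuous $K$-invariant weight $w_\sigma:\R^d\to[0,\infty)$, and a continuous map $k_\sigma:\{w_\sigma>0\}\to K_v/M_\sigma$ with
\begin{equation}\label{gauge}
k_\sigma(gx)=g_v\,k_\sigma(x)\,\pi_\sigma(g)^{-1},\qquad g\in K.
\end{equation}
The gauge must be of one of two types. It is \emph{absolute} if $\pi_\sigma$ is trivial. It is \emph{relative} if $M_\sigma$ is the center of $K_v$ and $\pi_\sigma(g)=o(g_u)$ for a pinned isomorphism $o:K_u\to K_v$.
\end{definition}

The group $R$ acts on gauges by transport of structure. For a tuple $\bs$ of gauges at distinct sites, let $w_\bs$, $k_\bs$ and $\pi_\bs$ be the corresponding products, with representatives chosen for the cosets. Let $P_\bs$ be the orthogonal projection of $\C^d$ on the vectors fixed by $\pi_\bs(K)$.

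\begin{lemma}\label{gauges}
There is an $R$-invariant family $\Sigma$ of gauges, of total cost $Q_r(d)$, with the following property. For every $x$ one can choose a tuple $\bs$ from $\Sigma$, with one gauge at each top site, such that
\[
w_\bs(x)>0\qquad\text{and}\qquad P_\bs k_\bs(x)^{-1}x=k_\bs(x)^{-1}x .
\]
The pairs $M_\sigma\subset K_v$ come from a finite list that depends only on $r$.
\end{lemma}

\begin{proof}
\emph{Step 1: two tools.} For a top site $v$, let $W_v$ be the orthogonal complement of the $K_v$-fixed vectors in $\bigoplus_{j\le j_0}\kk_v^{\otimes j}$. For $j_0$ large in terms of $r$, every proper closed subgroup of $K_v$ fixes a nonzero vector of $W_v$. Indeed, a subgroup of positive dimension fixes the projection on its Lie algebra, which $K_v$ does not fix. If no $j_0$ worked for all finite subgroups, then the Haar measures of some finite subgroups of the adjoint group would converge weakly to its Haar measure. By Jordan's theorem these subgroups satisfy a common law $[g^J,h^J]=1$. The law would pass to the adjoint group, which is absurd because each of its elements is a $J$-th power.

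Next, let $Y$ be a finite union of orbits in the unit sphere of a representation. Choose $\epsilon>0$ so that the nearest point of $Y$ is unique within distance $\epsilon$. To \emph{round} a vector $y$ to $Y$ is to compute the weight $\|y\|(\epsilon-\mathrm{dist}(y/\|y\|,Y))_+$, taken to be zero at $y=0$, and, if the weight is positive, the point of $Y$ nearest to $y/\|y\|$. The weight is continuous and invariant, and the nearest point is continuous and equivariant. We round only in $W_v$ and in $\Hom(\kk_u,\kk_v)$, normed so that isomorphisms have norm one, and we use finitely many sets $Y$, depending only on $r$. Rounding, and finding a group element that moves a base point to the nearest point, are then fixed semialgebraic operations. By cylindrical decomposition they have bounded cost.

\emph{Step 2: local measurements.} Let $H_i\subset K$ be the stabilizer of the Hermitian operator $x_ix_i^*$, and let $\mathfrak h_i$ be its Lie algebra. Call a top site $v$ \emph{free} at $x$ if every $H_i$ projects onto $K_v$. Apply Lemma~\ref{cov} to $x_ix_i^*$ and the group $\prod_{v\in e_i}K_v$, with two kinds of target.

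The targets $W_v$, for top sites $v\in e_i$, give \emph{markers} $a:\R^d\to W_v$. If $v$ is not free at $x$, some marker at $v$ is nonzero at $x$.

The other targets are $\Hom(\kk_u,\kk_v)$, for distinct isomorphic top sites $u,v\in e_i$. Round each resulting map, and its negative, to the set of Lie algebra isomorphisms. This gives \emph{edges} from $u$ to $v$, each with a weight $w(x)$ and, when $w(x)>0$, an isomorphism $\phi(x):\kk_u\to\kk_v$. They have the following property:
\begin{itemize}
\item[$(*)$] If the projection of $\mathfrak h_i$ to $\kk_u\oplus\kk_v$, for top sites $u\ne v$, is the graph of an isomorphism $\phi$, then some edge of positive weight carries $\phi$.
\end{itemize}
Indeed, in this case $u,v\in e_i$, and $H_i$ preserves the graph. By Schur's lemma its fixed space in $\Hom(\kk_u,\kk_v)$ is $\R\phi$. So one of the maps takes a nonzero multiple of $\phi$ as its value.

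Close the sets of markers and edges under $R$. Add the reverse of each edge, and add at each top site a loop of weight one carrying the identity. An element of $R$ that preserves $V_i$ and centralizes the sites in $e_i$ acts on $V_i$ by a scalar, so it fixes the markers and edges made from $V_i$. These elements form a subgroup of index $Q(d)$. Hence the number of markers, and the number $E$ of edges, are $Q_r(d)$.

\emph{Step 3: propagation.} The weight of a walk is the product of the weights of its edges, and its transport is the composition of their isomorphisms. Let $\nu^\ell_{uv}$ be the sum, over the walks of length $\ell$ from $u$ to $v$, of the weight times the point mass at the transport. This family of measures is equivariant under $K\rtimes R$. For $\ell\le2n$, their moments of degree at most $\max(2E^2,j_0)$ are continuous in $x$. They are computed at cost $Q_r(d)$ by recursion on $\ell$, since there are only $r^2$ variables and composition with an edge acts linearly on the moments.

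Let $\mathcal A_v$ consist of the following continuous equivariant maps $\R^d\to W_v$:
\begin{enumerate}
\item[(a)] the maps $\int\phi\cdot a(x)\,d\nu^n_{uv}(\phi)$, for all top sites $u$ and all markers $a$ at $u$;
\item[(b)] for $\ell\le n$, the maps of Lemma~\ref{cov} with group $K_v$ and target $W_v$, applied to the vector of moments of $\nu^{2\ell}_{vv}$ of degree at most $2E^2$.
\end{enumerate}
Fix $x$, and consider the graph of edges of positive weight. Call a connected component \emph{unbroken} if all its sites are free and all its closed walks have trivial transport. Otherwise call it \emph{broken}.

\emph{Claim 1. If $v$ lies in a broken component, some map in $\mathcal A_v$ is nonzero at $x$.}

If all closed walks in the component have trivial transport, it contains a site $u$ that is not free. Then $\nu^n_{uv}$ is a positive multiple of a point mass, and a map of type (a) is nonzero.

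Otherwise some edge disagrees with the transports along a spanning tree. So there is a least $\ell\le n$ such that some $\nu^\ell_{vu}$ has two atoms. Then $\nu^{2\ell}_{vv}$ has an atom other than the identity. It has at most $E^2$ atoms, since by the minimality of $\ell$ the transport of a closed walk of length $2\ell$ is determined by its two middle edges. The product of the squared distances to these atoms is a nonnegative polynomial of degree at most $2E^2$ with integral zero. If the moment vector were fixed by $K_v$, all conjugates of the measure would therefore be supported on the same finite set. Since $K_v$ is connected, each atom would commute with all inner automorphisms, and so be the identity. Thus the stabilizer of the moment vector is proper. By Step 1 and Lemma~\ref{cov}, a map of type (b) is nonzero.

\emph{Claim 2. Let $u$ be a site of an unbroken component, and let $\phi_v$ be the transport from $u$ to each site $v$ of the component. Then the diagonal algebra $\mathfrak d=\{(\phi_v\xi)_v:\xi\in\kk_u\}$ annihilates $x$.}

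Fix a block $i$ and a site $v$ of the component. Since $v$ is free, exactly one simple ideal $\mathfrak s$ of the compact Lie algebra $\mathfrak h_i$ maps onto $\kk_v$. As $\dim\mathfrak s=r$ is maximal, $\mathfrak s$ maps to each site either trivially or isomorphically. At a site of the second kind, the complementary ideal of $\mathfrak h_i$ maps to zero. By $(*)$, these sites all lie in the component, and $\mathfrak s$ is the diagonal over them given by the transports. So the component is partitioned by the supports of such ideals, and $\mathfrak d\subset\mathfrak h_i$. Thus $\mathfrak d$ preserves $\C x_i$, and being simple it annihilates $x_i$. The blocks span $\C^d$, so $\mathfrak d$ annihilates $x$.

\emph{Step 4: the gauges.} By compactness, there are finitely many orbits $Y\cong K_v/M$ in the unit sphere of $W_v$ such that every nonzero vector rounds to one of them with positive weight. Each $M$ is proper. Rounding the maps in $\mathcal A_v$ to these orbits gives absolute gauges. For each pinned isomorphism $o:K_u\to K_v$ of top sites, round $\int\phi\,d\nu^n_{uv}(\phi)$ to the orbit $\{\mathrm{Ad}(k)\circ o:k\in K_v\}$. The element $k$, taken modulo the center, satisfies \eqref{gauge}, so this gives a relative gauge.

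Let $\Sigma$ be the closure of these gauges under $R$. Each of them is fixed by the elements of $R$ that centralize at most two given sites and fix at most one given marker. So $\Sigma$ has size and cost $Q_r(d)$.

Given $x$, Claim 1 provides an absolute gauge of positive weight at each site of a broken component. In each unbroken component choose one site $u$, and use at each $v$ the relative gauge with $\mathrm{Ad}(k_\sigma(x))\circ o=\phi_v$. The Lie algebra of the connected group $\pi_\bs(K)$ is the sum of the algebras $\mathrm{Ad}(k_\bs(x))^{-1}\mathfrak d$ over the unbroken components. By Claim 2 it annihilates $k_\bs(x)^{-1}x$.
\end{proof}

\subsection{Removing the Largest Factors}

There are exponentially many ways of choosing a gauge at every site. Each block sees only $\log_2d$ sites, however, so we can write it in all its local gauges at once.

\begin{proof}[Proof of Theorem~\ref{main}]
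We use induction on $r$, starting from Proposition~\ref{toral}. Choose a representative of $k_\sigma(x)$ for each $\sigma\in\Sigma$ of positive weight, and set
\[
X(x)=\Big(\|x\|^2,\ \ (w_\sigma(x))_{\sigma\in\Sigma},\ \ \big(w_\bs(x)\,P_\bs\,k_\bs(x)^{-1}x_i\big)_{i,\bs}\Big).
\]
Here $\bs$ runs over the tuples with one gauge at each top site of $e_i$, and a term of weight zero is zero. The vector $X(x)$ lies in a real space of dimension $d'=Q_r(d)$. It has cost $Q_r(d)$, since an element of $K_v$ acts on a block by polynomials of degree at most $rd$ in its matrices in the fundamental representations.

Let $K_{\rm low}$ be the product of the factors that are not top, and let
\[
G'=\Big(K_{\rm low}\times\prod_{\sigma\in\Sigma}M_\sigma\Big)\rtimes R .
\]
This group acts orthogonally on $\R^{d'}$. The factor $K_{\rm low}$ acts on each copy of a block, and $M_\sigma$ acts on the copies $(i,\bs)$ with $\sigma\in\bs$. An element $\rho\in R$ permutes the weights and maps the copy $(i,\bs)$ to the copy $(\rho i,\rho\bs)$. The simple factors of $G'$ have dimension less than $r$.

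Moreover $b(G')\le b(G)+Q_r(d)$. Indeed, $|R/T|\le|G/G^0|\,|Z(K)|$, and the $M_\sigma$ come from a finite list, which bounds the number of components. The central torus is the product of $T$ and the central tori of the groups $M_\sigma^0$. The weights of $T$ are, up to sign, old weights or zero. The other weights have size $O_r(d)$.

By \eqref{gauge} and $P_\bs\pi_\bs(g)=P_\bs$, the top factors of $K$ do not change $X(x)$, except for the choice of representatives. The map $X$ intertwines the actions of $K_{\rm low}$ and $R$. Changing the representatives is exactly the action of $\prod M_\sigma$, because $P_\bs$ commutes with $M_\sigma$ for $\sigma\in\bs$. So the values taken by $X$ on a $G$-orbit, over all choices of representatives, form one $G'$-orbit. This orbit depends continuously on $x$: gauges of positive weight have locally continuous representatives, and terms involving a gauge of weight zero tend to zero.

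Suppose that $X(x)$ and $X(x')$ lie in one $G'$-orbit. After moving $x$ by $G$ and changing representatives, we may assume $X(x)=X(x')$. Take the tuple $\bs$ that Lemma~\ref{gauges} provides for $x$. Its weights at $x'$ are the same positive numbers. Comparing, for each block, the terms indexed by the restriction of $\bs$, and using that the blocks span, we get
\[
P_\bs k_\bs(x')^{-1}x'=P_\bs k_\bs(x)^{-1}x=k_\bs(x)^{-1}x .
\]
Since $\|x\|=\|x'\|$, the projection on the left preserves the norm of its argument, and so fixes it. Hence $x\sim x'$.

Let $\mu'$ be the representation given for $G'$ by the induction hypothesis. Then $\mu'\circ X$ is well defined, continuous, invariant and selective. Its cost is $Q_r(d)+Q_{r-1}(d')\,b(G')^{O(1)}$, which is $Q_r(d)\,b(G)^{O(1)}$.
\end{proof}

\section{Further Developments: Covariant Hierarchies}\label{sec:cov}

In the networks of Theorem~\ref{finite} only the output is required to respect the group. In the hierarchies of \cite{ARP}, as in convolutional networks, every layer is covariant. We now show that this requirement can have an exponential price. Lower bounds of this kind are known for symmetric circuits on graphs \cite{CFI,AD}, for the alternating group with tensor layers \cite{MFSL}, and for invariant Boolean formulas of bounded depth \cite{Ros}, the closest precedent of Theorem~\ref{depth}. Our bounds allow arbitrary nonlinearities and concern Abelian groups.

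\begin{definition}[Covariant Network]
Let $G$ be finite. A covariant network of depth $L$ is a chain of $G$-invariant spaces of functions $\mathcal F_0\subset\dots\subset\mathcal F_L$ on $\R^d$. The space $\mathcal F_0$ consists of the affine functions. The space $\mathcal F_{l+1}$ is spanned by $\mathcal F_l$ and the outputs of finitely many modules, of two kinds.
\begin{itemize}
\item A nonlinear module takes a finite tuple $h$ of functions in $\mathcal F_l$ and an arbitrary vector-valued map $\eta$. It outputs the coordinates of $\eta\circ h\circ g$ for all $g\in G$. Its size is the number of distinct tuples $h\circ g$.
\item A product module takes invariant subspaces $U,U'\subset\mathcal F_l$ and outputs all products of their elements. Its size is $\dim U\dim U'$.
\end{itemize}
The size of the network is the sum of the sizes of its modules. Its output is any finite list of invariant functions in $\mathcal F_L$.
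\end{definition}

For example, the simple cells $\eta(\scal{x}{gt})$ form a module of size $|Gt|$, and average pooling is free.

Below $G$ is a group of sign changes. We identify subsets $u$ of $\{1,\dots,d\}$ with vectors in $\mathbb F_2^d$ and put $\chi_u(x)=\prod_{i\in u}x_i$. A function on the cube $\{\pm1\}^S\times\{0\}$ expands in the $\chi_u$ with $u\subset S$, and its degree is the largest $|u|$ that occurs. If the function is invariant under a subgroup, only characters trivial on that subgroup occur.

The first result shows that each added layer can help greatly.

\begin{theorem}\label{depth}
Let $d\ge3$, and let $G$ be the group of sign changes of an even number of coordinates. The least size $W$ of a selective covariant network of depth $L$ satisfies
\[
\tfrac12\,2^{d^{1/L}}\le W\le3d\,2^{d^{1/L}} .
\]
\end{theorem}

\begin{proof}
The invariants $x_1^2,\dots,x_d^2$ and $x_1\cdots x_d$ are selective. The squares need size $2d$. The product is computed by a tree of depth $L$ with fewer than $d$ nonlinear modules, each multiplying at most $k=\lceil d^{1/L}\rceil$ monomials and so of size at most $2^k$.

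For the lower bound, restrict to $\{\pm1\}^d$. This set has two orbits, and an invariant function of degree less than $d$ is constant on it. A network of size at most one has degree at most two there, so $W\ge2$. The stabilizer of the tuple $h$ of a nonlinear module has index at most $2W$ in the full sign group. So the sets $u$ that occur in $h$ span a space of dimension at most $1+\log_2W$. They are all contained in the union of a basis chosen among them, and the outputs depend only on the coordinates in this union. Thus the module multiplies the degree by at most $1+\log_2W$. A product module at most doubles it. Hence $(1+\log_2W)^L\ge d$.
\end{proof}

For other groups no number of layers is enough. Write $|x|$ for the vector of absolute values.

\begin{theorem}\label{any}
For every $d\ge40$ there is a group $G$ of sign changes of $\R^d$ with the following property. If $\mu$ is the output of a covariant network of size $W$ and any depth, and $x$ is uniform in $\{-1,0,1\}^d$, then
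\[
\mathbb P\big(\mu(x)\ne\mu(|x|)\big)\le W(2/3)^{d/40},\qquad\text{while}\qquad
\mathbb P\big(d_G(x,|x|)\le\sqrt d/5\big)\le2^{-d/250}.
\]
In particular, selectivity requires $W=\Omega((3/2)^{d/40})$.
\end{theorem}

\begin{proof}
By the Gilbert--Varshamov bound there is a subspace $D\subset\mathbb F_2^d$ of dimension at least $d/2$ whose nonzero vectors have weight greater than $d/10$. Let $G$ be the group of sign vectors $g$ with $\chi_u(g)=1$ for all $u\in D$. Then $|G|\le2^{d/2}$, and $\chi_u$ is trivial on $G$ exactly when $u\in D$.

Form a set $\mathcal X$ of at most $W$ characters of $G$. For each nonlinear module, include the characters trivial on the stabilizer of $h$. For each product module, include the products of a character of $U$ and a character of $U'$. Let $\rho=d/40$, and call $u$ \emph{bad} if $\rho<|u|\le2\rho$ and $\chi_u|_G\in\mathcal X$. Distinct sets of size at most $2\rho$ give distinct characters of $G$, so there are at most $W$ bad sets. The support $S$ of $x$ contains one with probability at most $W(2/3)^\rho$.

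Suppose $S$ contains no bad set. We show by induction that every function in $\mathcal F_l$ has degree at most $\rho$ on $\{\pm1\}^S\times\{0\}$. This holds for $l=0$. For a nonlinear module, consider the sets $u\subset S$ with $|u|\le\rho$ and $\chi_u$ trivial on the stabilizer of $h$. The symmetric difference of two of them has size at most $2\rho$ and is not bad, so it is again such a set. These $\chi_u$ therefore span an invariant unital algebra that contains the entries of $h$. On a finite set $\eta$ agrees with a polynomial, so the algebra contains the outputs. For a product module, choose bases of eigenfunctions of $G$. The product of two basis elements has degree at most $2\rho$ and character in $\mathcal X$, and hence degree at most $\rho$.

An invariant function of degree at most $\rho$ is constant on the cube, by the choice of $D$. So $\mu(x)=\mu(|x|)$.

Finally, if $d_G(x,|x|)\le\sqrt d/5$, then $x=\varepsilon|x|$ for a sign vector $\varepsilon$ within Hamming distance $d/100$ of $G$. There are at most $2^{d/2}2^{0.0808d}$ such vectors. For each of them this event has probability $(2/3)^d\le2^{-0.5849d}$.
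\end{proof}

For the same group, Theorem~\ref{finite} gives an exactly invariant and selective rectifier network of polynomial size.

\section{Discussion}\label{sec:end}

Invariance and selectivity do not require pooling over the whole group. When the simple factors are bounded, it is enough to pool over a few factors at a time, to propagate the results, and to resolve the remaining ambiguity by a discrete computation. For finite groups, a logarithmic number of observed transformations suffices to learn the representation. Theorem~\ref{any} shows that some non-covariant computation is unavoidable.

Several questions remain open.
\begin{itemize}
\item \emph{Large simple factors.} The exponent in Theorem~\ref{main} grows with $r$, and the theorem gives no useful bound for large classical groups acting on tensors.
\item \emph{Distances.} For finite groups our representations are bi-Lipschitz, but their distortion may be large. For infinite groups we have proved only continuity, and our programs use exact real arithmetic.
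\item \emph{Learning.} Theorem~\ref{learn} concerns finite groups and noiseless, synchronized movies. For infinite groups we have bounded the cost of storing and evaluating the representation, but not the cost of finding it.
\end{itemize}

\appendix

\section{Lines with Short Orbits}\label{app:short}

We prove Theorem~\ref{short}. The reduction to quasisimple groups follows the usual analysis of primitive linear groups, as in \cite{Col}. See \cite{Gre} for another geometric use of that analysis. Constants $C$ are absolute and may change.

We use one consequence of the classification. A simple group $S$ of Lie type, of rank $l$ over $\mathbb F_q$, has $|\Aut S|\le q^{Cl^2}$, and by \cite{LS} its nontrivial projective complex representations have degree at least $q^{l/C}$. Hence, if a non-Abelian simple group $S$ is not alternating and has a nontrivial projective representation of degree $e$, then
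\begin{equation}\label{ls}
|\Aut S|\le\exp(C\log^2e).
\end{equation}

\begin{lemma}\label{quasi}
A quasisimple group $X$ acting irreducibly in dimension $e\ge2$ has an orbit of at most $\exp(C\log^2e)$ lines.
\end{lemma}

\begin{proof}
By \eqref{ls} we may assume $X/Z(X)=A_k$. This group acts faithfully on the $e\times e$ matrices and contains $\Z_3^{\lfloor k/3\rfloor}$, so $k\le3e^2+2$.

For $Y\subset\{1,\dots,k\}$ with $|Y|\ge5$, let $X_Y$ be the derived group of the preimage of $\mathrm{Alt}(Y)$. It is quasisimple. The groups of disjoint sets commute, since they are perfect and commute modulo the center.

Suppose $U$ is an irreducible $X_Y$-submodule with $\dim U\ge2$ and $|Y|\ge10$. Split $Y=Y_1\cup Y_2$ with $|Y_1|=5$. The kernel of $X_Y$ on $U$ is central, so $X_{Y_1}$ acts nontrivially. Hence some irreducible submodule $U_1\otimes U_2$ for $X_{Y_1}\times X_{Y_2}$ has $\dim U_1\ge2$. So $U$ contains an irreducible $X_{Y_2}$-submodule of at most half its dimension.

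Start from the whole space and repeat. After at most $\log_2e$ steps we reach a line or a set with $|Y|\le9$. In the first case the line has at most $k^{5\log_2e}$ images. In the second, $k\le9+5\log_2e$, and every line has at most $k!$ images.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{short}]
We use induction on $d$. Suppose $G$ permutes $k\ge2$ summands of dimension $d/k$. The induction hypothesis, applied to the stabilizer of one summand, gives an orbit of at most $kN_0(d/k)\le N_0(d)$ lines. So assume $G$ is primitive and $d\ge2$. By Clifford's theorem every normal subgroup acts isotypically. In particular, every Abelian normal subgroup lies in the group $Z$ of scalars in $G$.

Let $F$ be the Fitting subgroup. If it had class $c\ge3$, the $(c-1)$-st term of its lower central series would be Abelian, normal and noncentral. So $[F,F]\subset Z=Z(F)$. Each element of $F\setminus Z$ is then conjugate to a different scalar multiple of itself, and has trace zero. Representatives of $F/Z$ are therefore orthogonal in the space of matrices, and $|F/Z|\le d^2$. The automorphisms of $F$ that are trivial on $Z$ and on $F/Z$ form the group $\Hom(F/Z,Z)$, of order at most $d^2$. If $\bar G$ is the image of $G$ in $\Aut(F/Z)$, we get
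\begin{equation}\label{fit}
|G:C_G(F)|\le d^2|\bar G|\le d^2(d^2)^{2\log_2d}.
\end{equation}

Let $E=X_1\cdots X_t$ be the product of the quasisimple subnormal subgroups of $G$, and let $S_i=X_i/Z(X_i)$. An irreducible $E$-submodule is a tensor product of irreducible $X_i$-modules, of dimensions $e_i$. Since $E$ acts isotypically and faithfully, $e_i\ge2$. Also $\prod e_i\le d$, so $t\le\log_2d$ and $\sum\log^2e_i\le\log^2d$.

The generalized Fitting subgroup $FE$ contains its centralizer, which is therefore $Z$. Also $\Aut X_i$ embeds in $\Aut S_i$. So an element of $C_G(F)$ that normalizes each $X_i$ and is inner on each $S_i$ lies in $EZ$. Thus
\[
|G:EZ|\le|G:C_G(F)|\;t!\;\prod_i|\mathrm{Out}\,S_i|\le\exp(C\log^2d),
\]
by \eqref{fit}, \eqref{ls} and $|\mathrm{Out}\,A_k|\le4$. The tensor product of the lines from Lemma~\ref{quasi} has at most $\exp(C\log^2d)$ images under $EZ$. (If $t=0$, take any line.) This proves the general bound.

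If $G$ is solvable, then $E=1$ and $C_G(F)=Z$. The commutator pairing is nondegenerate on every invariant subgroup $B/Z$ of $F/Z$, because $Z(B)=Z$. So every such subgroup has an invariant complement, and $F/Z$ is a product of irreducible $\bar G$-modules. By the theorem of P\'alfy and Wolf \cite[\S3]{MW}, a solvable group acting faithfully and irreducibly on a finite module $M$ has order at most $|M|^{9/4}$. Hence $|\bar G|\le d^{9/2}$, and \eqref{fit} gives $|G:Z|\le d^7$.
\end{proof}

\section{Canonical Forms of Patterns}\label{app:code}

We use the following result.

\begin{theorem}[Babai \cite{Bab16,Bab19}; Babai and Luks \cite{BL}]\label{babai}
Given generators of a permutation group $\Gamma$ on an ordered set $\Omega$, and a string indexed by $\Omega$, a deterministic algorithm finds an element of $\Gamma$ that maps the string to a canonical form, and generators of the stabilizer of that form. For a fixed list of generators, the form depends only on the orbit of the string. The time is $Q(|\Omega|)$ times a polynomial in the input length, and it is polynomial if $\Gamma$ is solvable.
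\end{theorem}

We always compute the stabilizer from the canonical form, so that its list of generators also depends only on the orbit. We reduce such lists to polynomial length.

\begin{proof}[Proof of Proposition~\ref{code}]
Let $P$ be the image of $H$ in $S_n$, and let $A\subset\Z_m^n$ be the kernel. The Schreier--Sims method \cite{Ser} gives, in polynomial time, a presentation of $P$ and a straight-line program for any of its elements. So we can lift elements of $P$ to $H$. We find generators of $A$ by evaluating the relators and closing under conjugation, which enlarges the subgroup at most $n\log_2m$ times. The lifts of $p\in P$ form a coset of $A$. Hence, by solving linear congruences, we can find those that carry one given pattern to another modulo a divisor of $m$.

Write $m=m_Jq$, where $q$ has no prime factor at most $n$, and $1=m_0\mid m_1\mid\dots\mid m_J$ with each ratio a prime at most $n$. We move the pattern $(c,a)$ within its orbit in stages. After stage $j$, the truncation $\xi^j=(c,a\bmod m_j)$ will depend only on the orbit. Let $H_j$ be its stabilizer and $P_j$ the image of $H_j$ in $S_n$. We will also have generators of $P_j$ that depend only on $\xi^j$. By the previous paragraph, they yield generators of $H_j$ and of $A\cap H_j$ with the same property.

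\emph{Stage $0$.} Apply Theorem~\ref{babai} to $P$ and $c$, and apply a lift of the resulting permutation.

\emph{Stage $j+1$.} The group $H_j$ permutes the set
\[
\Omega_j=\{1,\dots,n\}\sqcup\{(i,\alpha):i\in S,\ \alpha\in\Z_{m_{j+1}},\ \alpha\equiv a_i\bmod m_j\},
\]
which has at most $n+n^2$ elements. Encode $a\bmod m_{j+1}$ by the indicator of its graph in $\Omega_j$, and apply Theorem~\ref{babai}. Equivalent patterns with truncation $\xi^j$ differ by an element of $H_j$, so the resulting $\xi^{j+1}$ depends only on the orbit. Restricting to $\{1,\dots,n\}$ gives generators of $P_{j+1}$ and a permutation $p$. Apply a lift of $p$ that carries $(c,a\bmod m_{j+1})$ to $\xi^{j+1}$.

\emph{The large primes.} It remains to identify the $H_J$-orbit of $a\bmod q$. Let $B$ be the image of $A\cap H_J$ in $\Z_q^S$, and put $\Gamma=P_J$. The orbits of $H_J$ on $\Z_q^S$ correspond to those of the affine action of $\Gamma$ on $\Z_q^S/B$. Since $|\Gamma|$ is invertible modulo $q$, averaging shows that this action has a fixed point $o$. We find one by solving linear congruences. Let $\Lambda=B^\perp\subset\Z_q^S$, and let $\Lambda_i$ be the subgroup of $\Lambda$ fixed by the stabilizer $\Gamma_i$ of $i\in S$.

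We claim that $\Lambda=\sum_i\Lambda_i$. The sum is a $\Gamma$-submodule. If it were proper, $\Lambda$ would have a simple quotient $M$ in which all $\Lambda_i$ vanish. The module $M$ is a composition factor of $\Z_q^S$, and hence of $\mathbb F_l^S$ for a prime $l\mid q$. By Maschke's theorem it is a quotient of $\mathbb F_l^S$. The image of some basis vector is then a nonzero element of $M$ fixed by some $\Gamma_i$. Lifting it to $\Lambda$ and averaging over $\Gamma_i$ gives an element of $\Lambda_i$ that does not vanish in $M$, a contradiction.

Each $\Lambda_i$ has at most $n$ generators, and each of them has at most $n$ images under $\Gamma$. So we can compute an invariant generating set $\Omega$ of $\Lambda$ with $|\Omega|\le n^3$. The string $(\scal{\lambda}{a-o})_{\lambda\in\Omega}$ depends equivariantly on $a+B$, and it determines $a+B$ because $\Lambda^\perp=B$. Let $\kappa$ consist of $\xi^J$ and the canonical form of this string, padded to a fixed length. All auxiliary choices depend only on $\xi^J$, so $\kappa$ is invariant and determines the orbit.

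There are $O(\log m)$ calls to Theorem~\ref{babai}, on sets of size $O(n^3)$. All the groups involved are solvable if $H$ is.
\end{proof}

\section{Covariants via Moments}\label{app:mom}

We prove Lemma~\ref{cov} with vector-valued versions of the moments in \cite[Appendix A]{ARP}:
\[
a_{t,z,l}(y)=\int_L\scal{y}{gt}^l\,gz\,dg,\qquad t\in W,\ z\in W_0 .
\]
These maps are equivariant. We bound the order $l$ through the degree of an orbit, in the spirit of \cite{Der}, and the number of templates by the dimension count of \cite{DG}.

\begin{proof}[Proof of Lemma~\ref{cov}]
The big Bruhat cell of the complexification of $L$ is parametrized by a product of $s$ one-parameter groups, namely root groups and simple coroots. By the representation theory of $SL_2$, every matrix coefficient of $W$ or $W_0$ is a Laurent polynomial in these $s$ parameters, with exponents in $(-D,D)$. Both the cell and $L$ are Zariski dense. Put $\Delta=(2sD+1)^{s+1}$.

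\emph{The order.} Let the stabilizer of $y$ fix $z\ne0$, and let $f(g)=\scal{z}{gz}$. Let $\mathcal R$ be the ring of functions $g\mapsto p(g^{-1}y)$, with $p$ a complex polynomial. It is a domain, since $L$ is connected. By the Stone--Weierstrass theorem it is dense in the continuous functions on the orbit. Being invariant, it therefore contains every function on the orbit whose translates span a finite-dimensional space. In particular $f\in\mathcal R$.

Choose linear forms $\lambda=(\lambda_1,\dots,\lambda_e)$ that form a transcendence basis of the fraction field of $\mathcal R$. Choose a linear form $\lambda_0$ that is a primitive element over $\C(\lambda)$, of degree $h$. With a new variable $\tau$, there is an irreducible polynomial relation
\[
\Phi(\lambda,\tau,\lambda_0+\tau f)=0,
\]
of degree at most $h$ in its last argument. The hypersurface $\{\Phi=0\}$ is the closure of the image of a rational map in $s+1$ variables, whose numerators and common denominator have degree at most $2sD+1$. B\'ezout's inequality, applied to the preimage of a generic line, gives $\deg\Phi\le\Delta$.

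We now use Kronecker's differentiation argument. The polynomial $\Phi(\lambda,0,\cdot)$ is nonzero, since $\tau$ does not divide $\Phi$. It has degree at most $h$ and vanishes at $\lambda_0$, so $\lambda_0$ is a simple root. Differentiating the relation at $\tau=0$ gives $qf=p$, where $p,q\in\mathcal R$ come from polynomials of degree at most $\Delta$ and $q\ne0$. Therefore
\[
\int_L\bar p\,q\,f\,dg=\int_L|q|^2f^2\,dg>0 .
\]
The function $\bar pq$ is a linear combination of powers $\scal{y}{gt}^l$ with $l\le2\Delta$. So $a_{t,z,l}(y)\ne0$ for some $t$ and some $l\le2\Delta$.

\emph{The templates.} For each such $y$, the pairs $(t,z)$ with $a_{t,z,l}(y)=0$ for all $l\le2\Delta$ form a proper algebraic set. So the lists of $D+1$ pairs that all fail at $y$ have codimension at least $D+1$. As $y$ ranges over a semialgebraic set of dimension at most $D$, some list fails at no $y$. We fix such a list.

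\emph{The integrals.} For every $y$, the coordinates of the integrands lie in a fixed space of functions on $L$, of dimension at most $(2(2\Delta+1)D+1)^s$. Point evaluations span the dual of this space. So on this space the Haar integral equals a fixed linear combination of that many evaluations. The total cost is $(sD)^{O(s^2)}$.
\end{proof}

\end{document}
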